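\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm E}
\newcommand{\pr}{\mathrm P}
\newcommand{\GG}{\mathbb G}
\newcommand{\MM}{\mathbb M}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\ch}{\mathfrak c}
\newcommand{\dc}{d_{\mathrm{cond}}}
\newcommand{\dks}{d_{\mathrm{KS}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\bck}[1]{\langle #1\rangle}

\begin{document}
\title{On the order of the condensation phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a located the average degree $\dc$ at which the free energy of various sparse random graph models departs from the first moment bound. We estimate the size of the departure at $\dc+\delta$ for small $\delta$. For random graph $q$-coloring it is of order $\delta^2$ for every $q\ge4$. In particular, the random graph remains $q$-colorable strictly beyond $\dc$. For the Potts antiferromagnet at any positive temperature the order is $\delta^2$ if $q\ge5$ and $\delta^3$ if $q=2$. For $q=3$ the order is $\delta^3$ in both models; this case relies on a recent computer-assisted preprint on three-state reconstruction. The main tool is a lower bound on the partition function beyond condensation. At positive temperature it covers the models of Coja-Oghlan et al.\ whose weight functions have uniform marginals.
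\end{abstract}
\maketitle

\section{Introduction}

For many spin systems on a sparse random graph, the first moment of the partition function gives the right exponential order up to a critical average degree and is too large afterwards. This is the \emph{condensation phase transition} predicted by Krzakala et al.~\cite{pnas}. Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a~\cite{CKPZ} determined its location for a wide class of models, including graph coloring with any number of colors. They proved that beyond this point the first moment is too large by a factor of at least $\exp(\eps n)$ for some $\eps>0$.

How large can $\eps$ be taken? The answer is the order of the phase transition. According to the cavity method it depends on the model: for instance, coloring with three colors should behave differently from coloring with four or more~\cite{ZK}. To limit $\eps$ one needs a \emph{lower} bound on the partition function beyond condensation. In that range the usual planted model no longer resembles the random graph, and the usual second moment argument fails.

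In this paper we prove such a lower bound. In most of the examples below we also match it up to a constant factor. We start with the two principal applications and state the general results in Section~\ref{Sec_general}.

\subsection{The Potts antiferromagnet}
Let $\GG=\GG(n,d/n)$ be the Erd\H os--R\'enyi graph, let $q\ge2$ and $\beta>0$, and put
\[
c_\beta=1-e^{-\beta},\qquad \lambda=-\frac{c_\beta}{q-c_\beta},\qquad
Z_\beta(\GG)=\sum_{\sigma\in[q]^n}\prod_{\{v,w\}\in E(\GG)}\bigl(1-c_\beta\one\{\sigma_v=\sigma_w\}\bigr).
\]
The first moment bound on $n^{-1}\ln Z_\beta$ is $F_1(d,\beta)=\ln q+\frac d2\ln(1-c_\beta/q)$. We study the gap
\[
\Delta(d,\beta)=F_1(d,\beta)-\lim_{n\to\infty}n^{-1}\E[\ln Z_\beta(\GG)];
\]
the limit exists for $\beta<\infty$ by~\cite{BGT}.

To recall where the gap opens, write $\overline f$ for the average of a function $f:[q]\to\mathbb R$ and let $\Lambda(x)=x\ln x$. Let $\pi$ be a distribution with mean zero on the set of functions $y:[q]\to[-1,\infty)$ with $\overline y=0$. With $y_1,y_2,\ldots$ drawn from $\pi$ and $\gamma\sim\mathrm{Po}(d)$, all independent, set
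\begin{equation}\label{eqD}
g=\prod_{i=1}^\gamma(1+\lambda y_i),\qquad z=\overline g,\qquad z'=1+\lambda\overline{y_1y_2},\qquad
D(d,\beta)=\sup_\pi\E\Bigl[\Lambda(z)-\frac d2\Lambda(z')\Bigr].
\end{equation}
Up to the substitution $y=q\mu-1$, the sum $D+F_1$ is the functional $\cB_{\mathrm{Potts}}$ of~\cite{CKPZ}. That paper shows that $\Delta(d,\beta)=0$ precisely when $d$ is at most
\[
\dc=\dc(q,\beta)=\inf\{d>0:D(d,\beta)>0\}.
\]
The \emph{Kesten--Stigum bound} is $\dks=\lambda^{-2}$.

\begin{theorem}\label{Thm_Potts}
For $q\ge2$ and $0<\beta<\infty$ there are $c,C,\delta_0>0$ such that for $0<\delta<\delta_0$ the gap $\Delta=\Delta(\dc+\delta,\beta)$ satisfies the following.
\begin{enumerate}
\item If $q\ge5$, then $c\delta^2\le\Delta\le C\delta^2$. The same is true if $q=4$ and $\dc<\dks$, which is the case for all large $\beta$.
\item If $q=4$, then $c\delta^{5/2}\le\Delta\le C\delta^2$.
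\item If $q=2$, then $c\delta^3\le\Delta\le C\delta^3$. The same is true for $q=3$, given the non-reconstruction theorem of~\cite{OAI}.
\end{enumerate}
\end{theorem}

The result from the preprint~\cite{OAI} is stated as Theorem~\ref{Thm_tree} below. It is used only for the cubic bounds with $q=3$. When $q=4$ and $\dc=\dks$ we do not determine the exponent.

\subsection{Random graph coloring}
For $\beta=\infty$ the partition function $Z_\infty(\GG)$ counts the proper $q$-colorings of $\GG$. Let $q\ge3$ and $\dc=\dc(q,\infty)$. By \cite[Theorem 1.2]{CKPZ}, $n^{-1}\ln Z_\infty(\GG)$ converges to $F_1(d,\infty)$ in probability if $d<\dc$. If $d>\dc$, it is at most $F_1(d,\infty)-\eps$ with high probability (w.h.p.) for some $\eps=\eps(d)>0$. This leaves open whether there are any colorings at all beyond $\dc$. We find the best possible $\eps$ up to a constant factor.

\begin{theorem}\label{Thm_col}
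For every $q\ge4$ there are $c,C,\delta_0>0$ such that for $0<\delta<\delta_0$ and $d=\dc+\delta$, w.h.p.
\[
\exp(-C\delta^2n)\le\frac{Z_\infty(\GG(n,d/n))}{q^n(1-1/q)^{dn/2}}\le\exp(-c\delta^2n).
\]
The left inequality also holds for $q=3$. Given the non-reconstruction theorem of~\cite{OAI}, for $q=3$ both inequalities hold with $\delta^3$ in place of $\delta^2$.
\end{theorem}

\begin{corollary}\label{Cor_col}
For every $q\ge3$ there is $\delta_0>0$ such that $\GG(n,d/n)$ is $q$-colorable w.h.p.\ for all $d<\dc+\delta_0$.
\end{corollary}

Thus the condensed phase predicted in~\cite{pnas,ZK}, where colorings exist but are exponentially fewer than the first moment suggests, is non-empty for every $q\ge3$. For $q\ge4$ the number $\dc$ was, to our knowledge, the best lower bound on the colorability threshold~\cite{AN,Cond,CKPZ,CV}. The improvement $\delta_0$ that our proof gives is very small. For $q=3$ the corollary was known, because $\dc\le4$ and $\GG$ is $3$-colorable w.h.p.\ up to $d=4.03$~\cite{AM}.

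\section{Random factor graphs beyond the condensation threshold}\label{Sec_general}

\subsection{The model}
Let $\Omega=[q]$, let $k\ge2$ and let $p$ be a distribution on a finite set $\Psi$ of functions $\Omega^k\to(0,2)$. We extend each $\psi\in\Psi$ multilinearly to $k$-tuples of distributions on $\Omega$. In the following conditions $\psi$ is drawn from $p$.
\begin{description}
\item[SYM$^+$] There is $\xi>0$ such that for all $\psi\in\Psi$, $i\in[k]$ and $\omega\in\Omega$, the average of $\psi$ over $\{\tau:\tau_i=\omega\}$ is $\xi$.
\item[BAL] The map $\mu\mapsto\E[\psi(\mu,\ldots,\mu)]$ is concave and is maximized by the uniform distribution.
\item[POS] Let $(\mu_i)$ and $(\mu_i')$ be two i.i.d.\ sequences of random distributions on $\Omega$, each with uniform mean, independent of each other and of $\psi$. Then for every $l\ge2$,
\[
\E\Bigl[(1-\psi(\mu_1,\ldots,\mu_k))^l+(k-1)(1-\psi(\mu_1',\ldots,\mu_k'))^l-\sum_{i=1}^k(1-\psi(\mu_1',\ldots,\mu_i,\ldots,\mu_k'))^l\Bigr]\ge0.
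\]
\end{description}
The last two conditions are from~\cite{CKPZ}. The first is the strengthening of their symmetry condition introduced in~\cite{Chart}.

The \emph{null model} $G$ has $n$ variables and $\mathrm{Po}(dn/k)$ independent constraints. A constraint $a$ consists of a function $\psi$ drawn from $p$ and a uniform tuple $(v_1,\ldots,v_k)$ of variables, and we write $\psi_a(\sigma)=\psi(\sigma_{v_1},\ldots,\sigma_{v_k})$. In the \emph{teacher-student model} $G^*$ one draws $\sigma^*\in\Omega^n$ uniformly and reweights the law of each constraint by $\psi_a(\sigma^*)$. With $Z(G)=\sum_\sigma\prod_a\psi_a(\sigma)$, let
\[
\Delta_n(d)=\ln q+\frac dk\ln\xi-\frac1n\E[\ln Z(G)],\qquad
D(d)=\lim_{n\to\infty}\frac1n\E[\ln Z(G^*)]-\ln q-\frac dk\ln\xi .
\]

\begin{theorem}[{\cite[Theorem 2.7, Lemma 3.3, Propositions 3.6 and 3.7]{CKPZ}}]\label{Thm_CKPZ}
Under the three conditions the limit $D(d)$ exists and is non-negative. Let $\dc=\inf\{d:D(d)>0\}$. Then $\Delta_n(d)\to0$ for $d<\dc$, and $\liminf_n\Delta_n(d)>0$ for $d>\dc$.
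\end{theorem}

Since the weights are positive, $D$ is Lipschitz, and so $D(\dc)=0$. The Potts antiferromagnet with $\beta<\infty$ satisfies the conditions, and then $D(d)$ is given by (\ref{eqD}) and $\Delta_n(d)\to\Delta(d,\beta)$ \cite[Section 4.1]{CKPZ}.

\subsection{The size of the gap}
Our main general result says that the gap never opens faster than quadratically. It opens more slowly still if $D$ grows slowly.

\begin{theorem}\label{Thm_lower}
Assume {\bf SYM$^+$}, {\bf BAL}, {\bf POS} and $0<\dc<\infty$. There are $C,C'>0$ such that for all $\delta>0$,
\[
\limsup_{n\to\infty}\Delta_n(\dc+\delta)\le C\min\{\delta^2,\ D(\dc+C'\delta)\}.
\]
\end{theorem}

For $i\ne j$ let $\Phi_{ij}(\omega,\omega')$ be the average of $\psi/(q\xi)$ over $\{\tau:\tau_i=\omega,\tau_j=\omega'\}$. Following~\cite{Chart}, define
\[
\frac1{\dks}=\max_R\ \frac1k\sum_{i\ne j}\E\bigl[\operatorname{tr}(R^{\top}\Phi_{ij}R\Phi_{ij}^{\top})\bigr],
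\]
where $R$ ranges over the $q\times q$ matrices of Frobenius norm one whose rows and columns sum to zero. If the maximum is not positive, set $\dks=\infty$. For the Potts model this gives $\lambda^{-2}$.

\begin{theorem}\label{Thm_upper}
Assume {\bf SYM$^+$}, {\bf BAL}, {\bf POS} and $0<\dc<\dks$. There are $c,\delta_0>0$ such that $\liminf_n\Delta_n(\dc+\delta)\ge c\delta^2$ for $0<\delta<\delta_0$.
\end{theorem}

So the transition is of second order whenever it precedes the Kesten--Stigum bound. An example is the diluted $k$-spin model with $k\ge3$, the null model of the LDGM codes in~\cite{CKPZ}. Its weight functions are $1\pm b\,\sigma_1\cdots\sigma_k$ on $\{\pm1\}^k$, with a uniform sign and $0<b<1$. Here $\dks=\infty$, while $0<\dc<\infty$ by \cite[Theorem 2.2]{Chart}.

\subsection{Discussion and related work}
Earlier lower bounds beyond condensation mostly require long constraints. Examples are the work of Coja-Oghlan and Zdeborov\'a on hypergraph $2$-coloring~\cite{CZ} and the formula of Sly, Sun and Zhang for regular NAE-SAT~\cite{SSZ}. Panchenko recently established a M\'ezard--Parisi formula for diluted Potts models~\cite{Pan}. We do not use it, and we know of no derivation of the above exponents from it.

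More was known in the opposite direction. Contucci, Dommers, Giardin\`a and Starr~\cite{CDGS} used interpolation and a local expansion to show that the Potts gap is positive beyond $\dks$. Lemma~\ref{Lem_frac} is a fractional moment version of their argument; see also~\cite{ACG,FL}. For positive weights, Panagiotou and Pasch~\cite{PP} bounded the gap from below in terms of $D$. Step 2 in the proof of Proposition~\ref{Prop_upper} is an estimate of this kind that tolerates hard constraints. The truncated second moment argument follows~\cite{CKPZ}, and the factor $q-4$ in our expansions goes back to Sly~\cite{Sly}.

Our lower bounds rest on Lemma~\ref{Lem_thin} and Proposition~\ref{Prop_noise}. The lemma uses rejection sampling to compare the two directions of the Kullback--Leibler divergence between the planted and the null model. For Gaussian disorder a comparison of this type follows from a convexity theorem of Chen~\cite{Chen}. To handle hard constraints we add a differential inequality in the spirit of Aizenman and Grimmett~\cite{AG}. The idea of moving a threshold by reweighting solutions appears in the physics literature, e.g., in~\cite{BRS}.

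\subsection{Preliminaries and notation}
The constants $c,C$ may change from line to line. They depend on the model but not on $n$ or $\delta$. Let $\varphi(x)=x\ln x-x+1$. For $M\ge1$,
\begin{equation}\label{eqphi}
\varphi(x)\le(x-1)^2\quad(x\ge0),\qquad \varphi(x)\ge(x-1)^2/(2M)\quad(0\le x\le M).
\end{equation}

Let $G$ be a Poisson process on a countable set with intensities $(w_a)$. Wu's inequality~\cite{Wu} states that for integrable $f>0$,
\begin{equation}\label{eqWu}
\mathrm{Ent}(f):=\E\Lambda(f)-\Lambda(\E f)\le\sum_aw_a\,\E\bigl[f(G)\,\varphi(f(G+a)/f(G))\bigr].
\end{equation}
By Herbst's argument, if $\mathrm{Ent}(e^{\theta f})\le B\theta^2\E e^{\theta f}$ for $0<\theta\le\theta_0$, then $\ln\E e^{\theta f}\le\theta\E f+B\theta^2$ in the same range. In particular, if $\sum_aw_a=O(n)$ and adding a point changes $f$ by $O(1)$, then
\begin{equation}\label{eqconc}
\ln\E\exp(\theta(f-\E f))\le O(\theta^2n)\qquad(|\theta|\le1).
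\end{equation}

\section{Planting with noise}\label{Sec_proofs}

\subsection{Overview}
We plant as many constraints as can be planted without being noticed, and we draw the remaining ones from the null model. The result is close to the null model, and we bound the loss in $\ln Z$ that the unplanted constraints cause. The coloring problem will require constraints of many arities, so we work in a slightly wider setting.

\subsubsection{Balanced schemes}
Let $q$ divide $n$, and let $\cB\subset\Omega^n$ be the set of assignments that use each spin $n/q$ times. Note that $|\cB|\ge q^n(n+1)^{-q}$. A \emph{type} $t$ carries a function $\psi_t:\Omega^{k_t}\to[0,\infty)$ whose average is $1$, also when any one coordinate is fixed. Put $M_t=\max\psi_t$. A \emph{scheme} is a measure $\nu$ on a countable set of types with
\[
\|\nu\|=\sum_t\nu(t)2^{k_t}M_t^2<\infty .
\]
A constraint $a$ consists of a type $t$ and a tuple in $[n]^{k_t}$, and has intensity $w_a=\nu(t)n^{1-k_t}$. Under $\pr_\nu$ the factor graph $G$ is the Poisson process with these intensities. Under $\pr^*_\nu$ we draw $\sigma^*\in\cB$ uniformly and use the intensities $w_a\psi_a(\sigma^*)$.

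For $\sigma\in\cB$ the average of $\psi_a(\sigma)$ over the constraints of any one type is exactly $1$. Hence the type counts have the same law in both models, and the likelihood ratio of $G$ is
\[
L(G)=\frac1{|\cB|}\sum_{\sigma\in\cB}\psi_G(\sigma),\qquad\psi_G=\prod_{a\in G}\psi_a .
\]
The posterior of $\sigma^*$ is proportional to $\psi_G$ on $\cB$. We write $\bck{\,\cdot\,}_G$ for averages over independent samples from it, and $x_a(G)=\bck{\psi_a}_G$. Thus $L(G+a)=L(G)x_a(G)$. With $a$ a uniform constraint of type $t$, define
\[
K(\nu)=\E^*_\nu[\ln L]=\E_\nu[\Lambda(L)],\qquad J_t(\nu)=\E^*_\nu\E_a[\varphi(x_a(G))].
\]
So $K(\nu)$ is the divergence of the planted graph from the null graph.

The overlap $\rho$ of $\sigma,\tau\in\cB$ is the empirical distribution of the pairs $(\sigma_v,\tau_v)$. Let $\rho_0$ be uniform on $\Omega^2$, and put $R=\rho-\rho_0$, $\chi=q^2\|R\|_2^2$ and $I(\rho)=\KL\rho{\rho_0}=\chi/2+O(\chi^{3/2})$. Set
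\[
\Gamma_t(\rho)=\E_a[(\psi_a(\sigma)-1)(\psi_a(\tau)-1)]=\sum_{\omega,\omega'\in\Omega^{k_t}}\psi_t(\omega)\psi_t(\omega')\prod_i\rho(\omega_i,\omega_i')-1,
\]
and $\Gamma_\nu=\sum_t\nu(t)\Gamma_t$. The constant and linear terms of $\Gamma_t$ at $\rho_0$ vanish. Since $\|R\|_1^2\le\chi$, Taylor's formula gives
\begin{equation}\label{eqTaylor}
|\Gamma_t|\le2^{k_t}M_t^2\chi,\qquad
\Bigl|\Gamma_t-q^2\sum_{i<j}\operatorname{tr}(R^\top\Phi_{ij}R\Phi_{ij}^\top)\Bigr|\le2^{k_t}M_t^2\chi^{3/2},
\end{equation}
where the $\Phi_{ij}$ are formed from $\psi_t$.

\begin{lemma}\label{Lem_deriv}
Both $K$ and $J_t$ are non-decreasing in $\nu$. Moreover,
\[
\frac{\partial}{\partial s}K(\nu+s\nu')=n\sum_t\nu'(t)J_t(\nu+s\nu'),\qquad
\frac{\E^*_\nu\bck{\Gamma_t}_G}{2M_t}\le J_t(\nu)\le\E^*_\nu\bck{\Gamma_t}_G .
\]
\end{lemma}
\begin{proof}
Since $\E_ax_a=1$, we have $\E_a[\Lambda(Lx_a)-\Lambda(L)]=L\,\E_a\varphi(x_a)\in[0,L\ln M_t]$. Differentiating the Poisson law of the number of added constraints gives the derivative. The bounds on $J_t$ follow from (\ref{eqphi}) and $\E_a(x_a-1)^2=\bck{\Gamma_t}_G$. Finally, $x_a(G)=\E^*[\psi_a(\sigma^*)\mid G]$, so $J_t$ is monotone by Jensen's inequality.
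\end{proof}

\subsubsection{The three main steps}
Call a scheme $\zeta$ \emph{$M$-soft} if it has total mass one and finitely many types, all with values in $[1/M,M]$. The first step estimates the effect of adding soft constraints from the null model.

\begin{proposition}\label{Prop_noise}
Let $\nu$ be a scheme and let $\zeta$ be an $M$-soft scheme on other types. Let $s,\delta>0$ and suppose that $K(\nu+s\zeta)=o(n)$. For $A$ drawn from $\pr_{(s+\delta)\zeta}$, put $W(H)=-\E_A\ln\bck{\psi_A}_H$. Then $W\ge0$ and
\[
\E^*_\nu[W(H)]\le\min\bigl\{M\delta^2n/s,\ 2M\,K(\nu+(s+2M\delta)\zeta)\bigr\}+o(n).
\]
\end{proposition}

For $0<\eta\le1/2$, call $\nu$ \emph{$\eta$-stable} if $\Gamma_\nu(\rho)\le(1-\eta)I(\rho)$ whenever $I(\rho)\le\eta$. The second step carries events from the planted to the null model.

\begin{lemma}\label{Lem_smm}
Suppose that $\nu$ is $\eta$-stable and $\E^*_\nu\bck{\one\{\Gamma_\nu>\eta/2\}}_G\le1/8$. Then every set $\cA$ of factor graphs with $\pr^*_\nu(\cA)\ge1/2$ satisfies $\pr_\nu(\cA)\ge c(\eta,q)>0$.
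\end{lemma}

In the model of Section~\ref{Sec_general} we divide all weight functions by $\xi$ and put $Y(G)=q^{-n}\sum_{\sigma\in\Omega^n}\psi_G(\sigma)$. The null model is then $\pr_{dp/k}$, and
\begin{equation}\label{eqLY}
\Delta_n(d)=-n^{-1}\E\ln Y,\qquad L\le(n+1)^qY .
\end{equation}
The third step makes a qualitative gap quantitative.

\begin{proposition}\label{Prop_upper}
Assume {\bf SYM$^+$} and {\bf BAL}, but allow the weight functions to take the value $0$. Let $0<d_0<\dks$, and suppose that for every $d>d_0$ there is $\eps>0$ such that $Y\le e^{-\eps n}$ w.h.p. Then there are $c,\delta_0>0$ such that for $0<\delta<\delta_0$ and $d=d_0+\delta$ we have $Y\le\exp(-c\delta^2n)$ w.h.p., as $n\to\infty$ through multiples of $q$.
\end{proposition}

\begin{proof}[Proof of Theorems \ref{Thm_lower} and \ref{Thm_upper}]
Changing $n$ by less than $q$ changes $\E\ln Z$ by $O(1)$, so we may assume that $q$ divides $n$. A uniform assignment can be made balanced by changing $O(\sqrt n)$ spins on average. Hence $\pr^*_{dp/k}$ and the teacher-student model can be coupled to differ in $o(n)$ constraints on average. By (\ref{eqLY}),
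\[
K(dp/k)\le nD(d)+o(n).
\]
Apply Proposition~\ref{Prop_noise} with $\nu=0$, $\zeta=p$, $s=\dc/k$ and $\delta/k$ in place of $\delta$. Then $W=-\E\ln L$, and Theorem~\ref{Thm_lower} follows from (\ref{eqLY}).

By Theorem~\ref{Thm_CKPZ} and (\ref{eqconc}), Proposition~\ref{Prop_upper} applies with $d_0=\dc$ if $\dc<\dks$. A second use of (\ref{eqconc}) gives Theorem~\ref{Thm_upper}.
\end{proof}

\subsection{The lower bound}
The following inequality reverses a divergence at the price of a constant factor in the number of constraints. It holds for every prior and has no error term.

\begin{lemma}\label{Lem_thin}
Let $\zeta$ be $M$-soft and let $\mu$ be any distribution on $\cB$. Let $\pr^\mu_{\delta\zeta}$ be the law of the planted graph when $\sigma^*$ is drawn from $\mu$. Then
\[
\KL{\pr_{\delta\zeta}}{\pr^\mu_{\delta\zeta}}\le2M\,\KL{\pr^\mu_{2M\delta\zeta}}{\pr_{2M\delta\zeta}} .
\]
\end{lemma}
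\begin{proof}
Let $w$ be the law of one null constraint. Generate a graph from $\pr^\mu_{2M\delta\zeta}$ as a sequence $a_1,\ldots,a_m$, where $m\sim\mathrm{Po}(2M\delta n)$. Given $m$ and $a_1,\ldots,a_{j-1}$, the constraint $a_j$ has a density $x_j(\cdot)$ with respect to $w$. This density is a posterior mean of $\psi_a(\sigma^*)$, so it lies in $[1/M,M]$. By the chain rule,
\begin{equation}\label{eqchain}
\KL{\pr^\mu_{2M\delta\zeta}}{\pr_{2M\delta\zeta}}=\E\sum_{j\le m}\int\varphi(x_j)\,\mathrm dw .
\end{equation}

Put $r=1/(2M)$ and consider two ways of selecting a subsequence. In the first, $a_j$ is kept with probability $r/x_j(a_j)$. Whatever happened earlier, the probability that $a_j$ equals $a$ and is kept is then $rw(a)$. Hence the kept constraints have law $\pr_{\delta\zeta}$. In the second, each $a_j$ is kept independently with probability $r$, and the kept constraints have law $\pr^\mu_{\delta\zeta}$.

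The two experiments differ only in their coin tosses. Bound the divergence between two coins by their $\chi^2$-divergence. The data processing inequality then gives
\[
\KL{\pr_{\delta\zeta}}{\pr^\mu_{\delta\zeta}}\le\E\sum_{j\le m}\int x_j\frac{(r/x_j-r)^2}{r(1-r)}\,\mathrm dw
\le\frac{rM}{1-r}\,\E\sum_{j\le m}\int(x_j-1)^2\,\mathrm dw .
\]
Since $rM/(1-r)\le1$, the claim follows from (\ref{eqphi}) and (\ref{eqchain}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop_noise}]
Put $f(H,A)=-\ln\bck{\psi_A}_H$. Since $\E_A\bck{\psi_A}_H=1$, Jensen's inequality gives $W\ge0$. We compare three laws of the pair $(H,A)$, in all of which $H$ has law $\pr^*_\nu$.
\begin{itemize}
\item Under $Q_0$, the graph $A$ is an independent sample from $\pr_{(s+\delta)\zeta}$.
\item Under $Q_1$, all of $A$ is planted with the same $\sigma^*$ as $H$. Thus $\mathrm dQ_1/\mathrm dQ_0=e^{-f}$.
\item Under $Q$, we have $A=A'+A''$. Here $A'$ is planted with scheme $s\zeta$ and the same $\sigma^*$ as $H$, and $A''$ is an independent sample from $\pr_{\delta\zeta}$.
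\end{itemize}

By data processing, $\KL Q{Q_0}\le K(\nu+s\zeta)-K(\nu)=o(n)$. Adding a constraint to $A$ changes $f$ by at most $\ln M$, so (\ref{eqconc}) applies under $Q_0$ given $H$. The entropy inequality yields
\[
\theta\,\E_Q[W(H)-f]\le\KL Q{Q_0}+O(\theta^2n)\qquad(0<\theta\le1).
\]
Letting $\theta\to0$ slowly, we get $\E^*_\nu W\le\E_Qf+o(n)$. It remains to bound $\E_Qf$ in two ways.

First, $\E_Qf=\KL Q{Q_1}-\KL Q{Q_0}\le\KL Q{Q_1}$. This divergence can only grow if we reveal $\sigma^*$. Let $w_a$ be the intensities of $\zeta$ and abbreviate $\psi_a=\psi_a(\sigma^*)$. Given $(H,\sigma^*)$, the graph $A$ is Poisson with intensities $w_a(s\psi_a+\delta)$ under $Q$ and $w_a(s+\delta)\psi_a$ under $Q_1$. As $\KL{\mathrm{Po}(u)}{\mathrm{Po}(v)}\le(u-v)^2/v$, we obtain
\[
\E_Qf\le\frac{\delta^2}{s+\delta}\,\E\sum_aw_a\frac{(1-\psi_a)^2}{\psi_a}=\frac{\delta^2}{s+\delta}\,\E\sum_aw_a\Bigl(\frac1{\psi_a}-1\Bigr)\le\frac{M\delta^2n}s .
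\]

Second, write $f=-\ln\bck{\psi_{A'}}_H-\ln\bck{\psi_{A''}}_{H+A'}$. The first term has expectation $K(\nu)-K(\nu+s\zeta)\le0$. Let $\mu$ be the posterior given $H+A'$. The conditional expectation of the second term is $\KL{\pr_{\delta\zeta}}{\pr^\mu_{\delta\zeta}}$. Lemma~\ref{Lem_thin} and the chain rule therefore give
\[
\E_Qf\le2M\bigl(K(\nu+(s+2M\delta)\zeta)-K(\nu+s\zeta)\bigr).\qedhere
\]
\end{proof}

\subsection{The upper bound}
\begin{proof}[Proof of Lemma \ref{Lem_smm}]
Let $S=\{\rho:\Gamma_\nu(\rho)\le\eta/2\}$. On $S$ we have $\Gamma_\nu\le(1-\eta)I$: this is stability if $I\le\eta$, and otherwise $\Gamma_\nu\le I/2$. Let $\cA'$ be the set of $G\in\cA$ with $L(G)>0$ and $\bck{\one\{\rho\in S\}}_G\ge1/2$. By Markov's inequality, $\pr^*_\nu(\cA')\ge1/4$. Since $\E_\nu[\psi_G(\sigma)\psi_G(\tau)]=\exp(n\Gamma_\nu(\rho))$, the Cauchy--Schwarz inequality gives
\[
\frac1{16}\le\pr_\nu(\cA)\,\E_\nu[L^2\one_{\cA'}]\le2\pr_\nu(\cA)\sum_{\rho\in S}P_n(\rho)e^{(1-\eta)nI(\rho)},
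\]
where $P_n$ is the law of the overlap of two uniform elements of $\cB$. By Stirling's formula, $P_n(\rho)\le Cn^{-(q-1)^2/2}e^{-nI(\rho)}$ near $\rho_0$, and $P_n(\rho)\le n^{O(1)}e^{-nI(\rho)}$ everywhere. The overlaps lie in a $(q-1)^2$-dimensional lattice of mesh $1/n$, and $I\ge c\chi$. So the sum is bounded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop_upper}]
By (\ref{eqTaylor}) there are $\eta,\delta_0>0$ such that $dp/k$ is $\eta$-stable for all $d\in[d_0,d_0+\delta_0]$. Let $M=\max_tM_t$ and $J(d)=\sum_tp(t)J_t(dp/k)$.

\emph{Step 1: the divergence grows linearly.} For independent null constraints $a,b$ we have
\[
\bck{\Gamma_p^2}_G=\E_{a,b}\bck{(\psi_a-1)(\psi_b-1)}_G^2
=\E_{a,b}\bigl[x_a(G)(x_b(G+a)-1)-(x_b(G)-1)\bigr]^2,
\]
where the first product is $0$ if $x_a(G)=0$. Weighting $G+a$ by $x_a(G)$ produces the planted model with one extra constraint. That model is within total variation distance $o(1)$ of the planted model itself. Using $x_a^2\le Mx_a$ and (\ref{eqphi}), we conclude that $\E^*\bck{\Gamma_p^2}_G\le CJ(d)+o(1)$.

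Hence there is $\eps_0>0$, independent of $d\in(d_0,d_0+\delta_0]$, such that Lemma~\ref{Lem_smm} applies whenever $J(d)\le\eps_0$ and $n$ is large. As $\pr^*(L\ge1/2)\ge1/2$, it then gives $\pr(L\ge1/2)\ge c$. For large $n$ this contradicts (\ref{eqLY}) and the hypothesis on $Y$. So $\liminf_nJ(d)\ge\eps_0$ for each such $d$. By Lemma~\ref{Lem_deriv} and Fatou's lemma, at $d=d_0+\delta$ we have $K\ge c_1\delta n$ for large $n$.

\emph{Step 2: balanced assignments.} Let $0<\theta\le1/2$. From $\varphi(e^u)\le\frac12u^2\max\{1,e^u\}$ we get $x\varphi(x^{-\theta})\le C\theta^2$ for $0<x\le M$. By symmetry, the law of $L$ under $\pr^*$ given $\sigma^*$ does not depend on $\sigma^*$. Apply (\ref{eqWu}) given $\sigma^*$, and then average over the posterior of $\sigma^*$. Omitting the terms with $x_a=0$, we find
\[
\mathrm{Ent}_{\pr^*}(L^{-\theta})\le\sum_aw_a\E^*\bigl[L^{-\theta}\psi_a(\sigma^*)\varphi(x_a^{-\theta})\bigr]
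=\sum_aw_a\E^*\bigl[L^{-\theta}x_a\varphi(x_a^{-\theta})\bigr]\le B\theta^2n\,\E^*L^{-\theta}
\]
for a constant $B$. Therefore $\E L^{1-\theta}=\E^*L^{-\theta}\le\exp(-\theta K+B\theta^2n)$. Take $\theta=c_1\delta/(2B)$, decreasing $\delta_0$ if necessary. Markov's inequality shows that $L\le\exp(-c_2\delta^2n)$ w.h.p.\ in the null model.

\emph{Step 3: all assignments.} Let $\eps>0$ be small. Call $\sigma$ \emph{nearly balanced} if all spin frequencies are within $\eps$ of $1/q$. By {\bf BAL}, $\E\psi_G(\sigma)\le1$ for all $\sigma$. So by the inequalities of Hoeffding and Markov, w.h.p.\ the other assignments contribute at most $\frac12e^{-\eps^2n}$ to $Y$. Also, w.h.p.\ the set $U$ of isolated variables has size at least $\alpha n$, where $\alpha=e^{-d}/2$.

Suppose that these events occur and that $Y\ge e^{-\eps^2n}$. Draw $\sigma\in\Omega^n$ with probability proportional to $\psi_G(\sigma)$. It is nearly balanced with probability at least $1/2$, and its restriction to $U$ is uniform and independent of the rest. Hence, with probability at least $1/3$, every spin count outside $U$ is within $2\eps n$ of $(n-|U|)/q$. Given such counts, the spins on $U$ make $\sigma$ exactly balanced with probability at least $(n+1)^{-q}\exp(-4q^2\eps^2n/\alpha)$. Thus $L\ge\exp(-C\eps^2n)$. If $\eps$ is a small multiple of $\delta$, Step 2 shows that this has probability $o(1)$.
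\end{proof}

\section{Applications}

Let $\MM(N,r)$ be the multigraph on $N$ vertices with $\mathrm{Po}(r)$ edges between each pair and $\mathrm{Po}(r/2)$ loops at each vertex, all independent. The null model of the Potts antiferromagnet is $\MM(n,d/n)$, with normalized edge weight
\[
\psi(\omega,\omega')=1+\lambda(q\one\{\omega=\omega'\}-1).
\]
W.h.p.\ $\ln Y=\ln Z_\beta-nF_1(d,\beta)+o(n)$ whenever $Z_\beta>0$. With probability $e^{-d/2}$ there are no loops, and then the underlying simple graph is within total variation distance $o(1)$ of $\GG(n,d/n)$. So upper bounds on $Z_\infty$ that hold w.h.p.\ pass between the two models in both directions.

Given $\gamma$, the integrand in (\ref{eqD}) is continuous in $(\lambda,y_1,y_2,\ldots)$ and bounded by $C^{\gamma+1}$. Hence $D(d,\beta)$ is jointly continuous, also at $\beta=\infty$.

\subsection{Proof of Theorem \ref{Thm_Potts}}
We need two estimates near the Kesten--Stigum bound. Both allow $\beta=\infty$ if $q\ge3$.

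\begin{lemma}\label{Lem_frac}
Let $d\le2\dks$, $0<\theta\le1/2$ and $0<\eps\le1/(2q)$, and put $v=d\lambda^2\eps^2$. Then
\[
\frac1n\ln\E Y^{1-\theta}\le-\theta(1-\theta)(q-1)\Bigl[\frac{v(v-\eps^2)}4+\frac{q-4-2\theta}{12}v^3-C\eps^8\Bigr].
\]
\end{lemma}
\begin{proof}
Put $m=1-\theta$ and fix $\pi$ as in (\ref{eqD}). Let $Y_t$ be the normalized partition function with $\mathrm{Po}(tdn/2)$ random edges and $\mathrm{Po}((1-t)dn)$ unary weights $1+\lambda y(\sigma_i)$. Each unary weight has its own uniform vertex $i$ and its own sample $y$ from $\pi$. Let $h(t)=\E Y_t^m$ and $\mu=(1+y)/q$. Let $\rho_l$ be the empirical distribution on $\Omega^l$ of $l$ independent samples from the Gibbs measure on $\Omega^n$, whose averages we denote by $\bck{\,\cdot\,}_t$. Differentiating the Poisson laws and expanding $(1-c_\beta x)^m$ gives
\[
\frac{h'(t)}n+\frac d2(\E z'^m-1)h(t)
=\frac d{2(1-c_\beta/q)^m}\sum_{l\ge1}\binom ml(-c_\beta)^l\,\E\bigl[Y_t^m\bck{\|\rho_l-\E\mu^{\otimes l}\|_2^2}_t\bigr].
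\]
The coefficients are negative and summable, also for $c_\beta=1$. Since $h(0)=(\E z^m)^n$, it follows that
\begin{equation}\label{eqinterp}
n^{-1}\ln\E Y^m\le\E z^m-1-\tfrac d2(\E z'^m-1).
\end{equation}

Take $y=\pm\eps(q\one_{\{\omega\}}-1)$, with the sign and $\omega$ uniform. Put $V(\omega,\omega')=v(q\one\{\omega=\omega'\}-1)$. The odd moments of $y$ vanish, so $\E\prod_{i\le l}g(\omega_i)=\exp\sum_{i<j}V(\omega_i,\omega_j)$ for $l\le3$. For $u=z-1$ and $u'=z'-1$ this yields $\E u=\E u'=\E u'^3=0$ and
\[
\E u^2=(q-1)\Bigl(\frac{v^2}2+\frac{(q-2)v^3}6\Bigr)+O(\eps^8),\qquad
\E u^3=(q-1)v^3+O(\eps^8),\qquad \E u'^2=(q-1)\lambda^2\eps^4 .
\]
Moreover, $z\ge2^{-\gamma}$ and $|u|\le C^\gamma\eps^2$. Hence
\[
z^m=1+mu-\tfrac12m\theta u^2+\tfrac16m\theta(1+\theta)u^3+O(\theta C^\gamma\eps^8),
\]
and likewise for $z'$. Substitute these expansions into (\ref{eqinterp}).
\end{proof}

\begin{corollary}\label{Cor_KS}
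We have $\dc\le\dks$. The inequality is strict if $q\ge5$, and also if $q=4$ and $\beta$ is large or infinite. At $d=\dks+\delta$ with $\delta$ small, there is $\theta\in(0,1/2]$ with $\E Y^{1-\theta}\le\exp(-c\delta^3n)$. For $q=4$ one may replace $\delta^3$ by $\delta^{5/2}$.
\end{corollary}
\begin{proof}
Let $a>0$ be a small constant. In Lemma~\ref{Lem_frac} take $\theta=1/2$ and $\eps^2=a\delta$ for the first moment estimate of the corollary, and $\theta=\eps^2=a\sqrt\delta$ for the one with $q=4$. By Markov's inequality $Y$ is then exponentially small w.h.p., so $\dc\le\dks$. If $q\ge5$ and $\theta=1/4$, the bracket in the lemma is positive at $d=\dks$ for small $\eps$. It stays positive for slightly smaller $d$.

Now let $q=4$, $\beta=\infty$ and $d=\dks=9$. In (\ref{eqD}) take $y=4\one_{\{\omega\}}-1$ with $\omega$ uniform. After reweighting by $z$, the number of colors at which $g$ is non-zero has law $1+\mathrm{Bin}(3,e^{-3})$. Therefore
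\[
D+F_1\ge\E\ln\bigl(1+\mathrm{Bin}(3,e^{-3})\bigr)\ge3e^{-3}(1-e^{-3})^2\ln2>0.093>0.092>\ln4+\tfrac92\ln\tfrac34=F_1 .
\]
Continuity of $D$ completes the proof.
\end{proof}

The second estimate uses the broadcast process on the $\mathrm{Po}(d)$ Galton--Watson tree. The root has a uniform spin, and spins pass along edges through the matrix $\psi/q$.

\begin{theorem}[\cite{EKPS,MNS} for $q=2$; \cite{OAI} for $q=3$]\label{Thm_tree}
Let $q=2$ and $-1<\lambda<0$, or let $q=3$ and $-1/2\le\lambda<0$. If $d\lambda^2\le1$, then the posterior of the root spin, given the tree and the spins at depth $h$, converges in probability to the uniform distribution as $h\to\infty$.
\end{theorem}

\begin{lemma}\label{Lem_cubic}
In the setting of Theorem~\ref{Thm_tree} we have $\dc=\dks$, and $D(\dks+\delta,\beta)\le C\delta^3$ for small $\delta>0$.
\end{lemma}
\begin{proof}
Write $|y|^2=\overline{y^2}$. Let $T\pi$ be the law of $y'=g/z-1$ after reweighting by $z$, with $y'=0$ if $z=0$. We use some standard facts about this recursion (see, e.g.,~\cite{MM}). Let $\pi_h$ be the law of $q\mu-1$, where $\mu$ is the root posterior from depth $h$. Then $\pi_{h+1}=T\pi_h$, and $\pi_h$ converges to a fixed point $\pi_\infty$ that is invariant under permutations of the colors. The moments $\E_{\pi_h}|y|^2$ are continuous in $(d,\lambda)$ and decrease to $x=x(d,\lambda)=\E_{\pi_\infty}|y|^2$. Thus $x$ is upper semicontinuous. Any fixed point $\pi$ describes the root posterior given noisy observations of the spins at depth $h$, for every $h$. Hence $\E_\pi|y|^2\le x$.

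For $\beta<\infty$ the supremum in (\ref{eqD}) is attained at a fixed point \cite[Theorem 2.4 and Lemma 2.9]{CKPZ}. For fixed $\pi$, the derivative in $d$ of the functional in (\ref{eqD}) is
\[
\E[z\Lambda(1+\lambda\overline{y'y_0})]-\tfrac12\E\Lambda(z'),
\]
where $y_0$ is a further sample from $\pi$. This is uniformly bounded. At a fixed point it equals $\frac12\E\varphi(z')\le x^2/2$. Hence $D$ is Lipschitz in $d$, with derivative at most $x^2/2$ wherever it exists, and
\begin{equation}\label{eqDx}
D(d,\beta)\le\frac12\int_0^dx(d',\lambda)^2\,\mathrm dd'\qquad(\beta<\infty).
\end{equation}

Fix $\lambda_0$ as in Theorem~\ref{Thm_tree}. We expand the fixed point equation for $\pi_\infty$, uniformly for $(d,\lambda)$ near $(\lambda_0^{-2},\lambda_0)$. Put
\[
u=z-1,\qquad m_3=\E|y|^3,\qquad S_1=\sum_{i\le\gamma}|y_i|,\qquad S_2=\sum_{i<j\le\gamma}|y_i||y_j| .
\]
Expanding the product $g$ gives $|u|+|g-1-\lambda\sum_iy_i|\le C^\gamma S_2$. Since $y'=g-z-uy'$ and $y'$ is bounded, also $|y'-\lambda\sum_iy_i|\le C^\gamma S_2$. Consequently,
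\[
z|y'|^3\le|\lambda|^3\sum_i|y_i|^3+C^\gamma S_1S_2,\qquad u^2z|y'|^2\le C^\gamma S_1^2S_2^2 .
\]
The first inequality gives $m_3\le d|\lambda|^3m_3+O(x^{3/2})$. As $d|\lambda|^3$ is close to $|\lambda_0|<1$, we get $m_3=O(x^{3/2})$. The second then gives $\E[u^2z|y'|^2]=O(x^3+xm_3)=O(x^{5/2})$. From $1/z=1-u+u^2/z$ we obtain
\begin{equation}\label{eqx}
x=\E[z|y'|^2]=\E|g-z|^2-\E[u|g-z|^2]+O(x^{5/2}).
\end{equation}

Let $\hat x=d\lambda^2x$. By color symmetry, $V(\omega,\omega')=d\lambda^2\E[y(\omega)y(\omega')]$ equals $\hat x(q\one\{\omega=\omega'\}-1)/(q-1)$. Its mean square is $b=\hat x^2/(q-1)$. We have $\E[g(\omega)g(\omega')]=e^{V(\omega,\omega')}$ and
\[
\E\prod_{i=1}^3g(\omega_i)=\exp\Bigl(\sum_{i<j}V(\omega_i,\omega_j)+d\lambda^3\,\E\prod_{i=1}^3y(\omega_i)\Bigr).
\]
The last term in the exponent is $O(m_3)$ and averages to zero in each argument. So, up to errors $O(x^{5/2})$,
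\[
\E|g|^2=1+\hat x+\frac{\hat x^2}2,\qquad \E z^2=1+\frac b2,\qquad
\E[z|g|^2]=1+\hat x+\frac{\hat x^2}2+2b,\qquad \E z^3=1+\frac{3b}2 .
\]
Since $|g-z|^2=|g|^2-z^2$, equation (\ref{eqx}) becomes
\[
x=\hat x-\frac{4-q}{2(q-1)}\hat x^2+O(x^{5/2}).
\]

By Theorem~\ref{Thm_tree} and upper semicontinuity, $x$ is small near $(\lambda_0^{-2},\lambda_0)$. As $q<4$, it follows that $x\le C(d\lambda^2-1)_+$ there. Also $x=0$ whenever $d\lambda^2\le1$. Now (\ref{eqDx}) gives $D\le C(d\lambda^2-1)_+^3$ for all $d$ up to slightly beyond $\lambda_0^{-2}$. This extends to $\beta=\infty$ by continuity. Together with Corollary~\ref{Cor_KS} it proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm_Potts}]
The upper bounds on $\Delta$ follow from Theorem~\ref{Thm_lower} and, for $q\le3$, Lemma~\ref{Lem_cubic}. If $\dc<\dks$, the lower bound is Theorem~\ref{Thm_upper}. If $\dc=\dks$, it follows from Corollary~\ref{Cor_KS} and Jensen's inequality. The same corollary supplies the claims about strict inequality.
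\end{proof}

\subsection{Proof of Theorem \ref{Thm_col}}
From now on $q\ge3$, $\beta=\infty$ and $\lambda=-1/(q-1)$. Let $\alpha=2$, or let $\alpha=3$ if $q=3$ and we use Theorem~\ref{Thm_tree}.

The upper bounds on $Z_\infty$ are already available. For $q\ge4$ apply Proposition~\ref{Prop_upper} with $d_0=\dc$. Its hypotheses hold by Corollary~\ref{Cor_KS} and \cite[Theorem 1.2]{CKPZ}. To make $n$ divisible by $q$, delete fewer than $q$ vertices, which divides the number of colorings by at most $q^q$. For $q=3$ use Lemma~\ref{Lem_cubic}, Corollary~\ref{Cor_KS} and Markov's inequality.

For the lower bound we cannot add edges as noise, because they would destroy the planted coloring. But a vertex of degree two can always be colored, and summing over its color leaves a soft constraint on its neighbors. We therefore represent the random graph by a scheme in which some of these vertices are constraints.

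\subsubsection{Vertices as constraints}
Put $s_0=\exp(-7\dc-2)$ and $b=\dc-s_0$, and let $s\in[s_0,2s_0]$. As $\dc\ge1$, we have $s\le b$. The scheme $\nu_s$ gives mass $b/2$ to the ordinary edge. In addition it has a type $t$, called a \emph{gadget}, for each labeled tree on $[j]$, $j\ge1$, and each choice of numbers $l_1,\ldots,l_j\ge0$ of \emph{legs} at its vertices. The arity is $k_t=\sum_il_i$, and
\[
\nu_s(t)=\frac{(se^{-s})^j}{b\,j!}\prod_{i=1}^j\frac{e^{-b}b^{l_i}}{l_i!},\qquad
\psi_t(\omega)=\frac{\#\{\text{proper colorings of the tree when the legs end in the colors }\omega\}}{q^j(1-1/q)^{j-1+k_t}} .
\]
Thus $\psi_t$ is the density of the colors at the ends of the legs in a uniform proper coloring of the tree with its legs. In particular $M_t\le2^{k_t}$. Each $\nu_s(t)$ increases with $s$, and
\[
\sum_{\text{gadgets }t}\nu_s(t)8^{k_t}=\frac1b\sum_{j\ge1}\frac{j^{j-2}}{j!}(se^{-s}e^{7b})^j .
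\]
Since $se^{7b}\le2e^{-2}<e^{-1}$, this series is smooth in $s$. Hence $\nu_s$ is a scheme and
\begin{equation}\label{eqLip}
\|\nu_s-\nu_{s_0}\|\le C(s-s_0).
\end{equation}

Replace each gadget by a copy of its tree on new vertices, joined by its legs to the $n$ variables. This gives a multigraph on a random number $N$ of vertices. The exponential generating function of rooted labeled trees takes the value $s$ at $se^{-s}$. So $\E N=(1+s/b)n$, and $N$ has variance $O(n)$. We call $N$ \emph{typical} if it is within $n^{2/3}$ of its mean.

Label the new vertices at random. Given $N$, the probability of any particular forest on them is proportional to $(n/b)^{\#\text{components}}$, and hence to $(b/n)^{\#\text{edges}}$. Each new vertex has $\mathrm{Po}(b/n)$ edges to each variable, independently. This proves the following.
\begin{equation}\label{eqrep}
\parbox{0.86\textwidth}{Under $\pr_{\nu_s}$ and given $N$, the multigraph is $\MM(N,b/n)$ conditioned on the event that its last $N-n$ vertices span a forest.}
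\end{equation}
For typical $N$ the average degree is $b+s+o(1)$. The conditioning event then has probability at least $1/2$, because the expected number of cycles on those vertices is at most $\sum_{l\ge1}(3s_0)^l/(2l)$. If $Y$ denotes the number of colorings of the multigraph divided by $q^N(1-1/q)^{\#\text{edges}}$, then again $L\le(n+1)^qY$.

\begin{lemma}\label{Lem_gadget}
We have $K(\nu_s)\le2nD(b+s,\infty)+o(n)$.
\end{lemma}
\begin{proof}
Let $d=b+s$ and $\eps>0$. We first show that in $\MM(N,(d+o(1))/N)$,
\begin{equation}\label{eqtail}
\E\bigl[Y\one\{\ln Y>(D(d,\infty)+\eps)N\}\bigr]\le e^{-\Omega(N)} .
\end{equation}
Let $\pr_\sigma$ be the Poisson multigraph whose intensities are multiplied by $\psi(\sigma_v,\sigma_w)$. Weighting the null law by $\psi_G(\sigma)$ gives $\pr_\sigma$ times a constant, which is at most $1$ by {\bf BAL}. So the left side of (\ref{eqtail}) is at most the average over $\sigma\in\Omega^N$ of the $\pr_\sigma$-probability of the event.

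All but an exponentially small fraction of the $\sigma$ have color frequencies within $e^{-\beta}$ of $1/q$, where $\beta<\infty$ is large. After a permutation of the vertices, such a $\pr_\sigma$ can be coupled with the teacher-student model at inverse temperature $\beta$ so that $O(e^{-\beta}N)$ edges differ on average. Therefore
\[
\E_\sigma\ln Z_\beta\le N\bigl(F_1(d,\beta)+D(d,\beta)+O(\beta e^{-\beta})+o(1)\bigr).
\]
The expected number of edges is at most $dN/2+o(N)$. By (\ref{eqconc}), both $\ln Z_\beta$ and the number of edges are exponentially concentrated. Since $Z_\infty\le Z_\beta$ and $D$ is continuous, (\ref{eqtail}) follows for large $\beta$.

Now $N$ is typical w.h.p.\ under $\pr^*_{\nu_s}$ as well. As $L$ is the likelihood ratio, (\ref{eqrep}) and (\ref{eqtail}) show that $\ln L\le2n(D(d,\infty)+2\eps)$ w.h.p.\ under $\pr^*_{\nu_s}$. Finally, $\ln L$ is at most the total arity of all constraints, which has second moment $O(n^2)$. So the exceptional event adds at most $o(n)$ to $\E^*\ln L$.
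\end{proof}

\subsubsection{Trading hard constraints for soft ones}
The \emph{cherry} $\ch$ is the gadget with one vertex and two legs. We also write $\ch$ for the unit mass on this type. Its weight function is $1+\lambda^2(q\one\{\omega=\omega'\}-1)$. So $\ch$ is $2$-soft and $\Gamma_\ch=\lambda^4\chi$. Its mass in $\nu_s$ is $\kappa(s)=\frac b2e^{-b}se^{-s}$, which has positive derivative on $[s_0,2s_0]$.

\begin{lemma}\label{Lem_trade}
For all schemes $\nu,\nu'$ we have $K(\nu+\nu')\le K(\nu+4\lambda^{-4}\|\nu'\|\ch)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{Lem_deriv} and (\ref{eqTaylor}), for every scheme and every type $t$,
\[
J_t\le2^{k_t}M_t^2\,\E^*\bck\chi_G\le4\lambda^{-4}2^{k_t}M_t^2J_\ch .
\]
Hence $K$ has non-negative derivative along the segment from the first scheme to the second.
\end{proof}

Let $\delta>0$ be small and put $s=s_0+\delta+\delta^3$. Let $\nu^\circ=\nu_s-\kappa(s)\ch$ be the scheme without cherries. By (\ref{eqLip}) and Lemma~\ref{Lem_trade}, there is a constant $C_1$ such that, with $r=\kappa(s_0)-C_1\delta$,
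\begin{equation}\label{eqtrade}
K(\nu^\circ+(r+u)\ch)\le K(\nu_{s_0}+u\ch)\qquad(u\ge0).
\end{equation}
For small $\delta$ we have $r\ge\kappa(s_0)/2$. Since $D(b+s_0,\infty)=0$, Lemma~\ref{Lem_gadget} gives
\begin{equation}\label{eqquiet}
K(\nu^\circ+r\ch)=o(n).
\end{equation}
The missing mass of cherries is $\delta'=\kappa(s)-r=O(\delta)$. For a suitable constant $C_2$ we have $\nu_{s_0}+4\delta'\ch\le\nu_{s_0+C_2\delta}$. So (\ref{eqtrade}) and Lemma~\ref{Lem_gadget} also give
\[
K(\nu^\circ+(r+4\delta')\ch)\le2nD(\dc+C_2\delta,\infty)+o(n).
\]
Apply Proposition~\ref{Prop_noise} to $\nu^\circ$ and $\ch$, with $r$ and $\delta'$ in place of $s$ and $\delta$. If $\alpha=3$, use Lemma~\ref{Lem_cubic} as well. For large $n$ we obtain
\begin{equation}\label{eqW}
\E^*_{\nu^\circ}[W(H)]\le C_3\delta^\alpha n .
\end{equation}

\begin{lemma}\label{Lem_stable}
For small $\delta$ and large $n$, the scheme $\nu^\circ$ satisfies the hypotheses of Lemma~\ref{Lem_smm}, with $\eta$ independent of $n$.
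\end{lemma}
\begin{proof}
If two legs of a gadget are joined by a path with $i$ tree vertices, their joint density is $1+\lambda^{i+1}(q\one\{\omega=\omega'\}-1)$. They contribute $\lambda^{2(i+1)}\chi$ to the quadratic term in (\ref{eqTaylor}). A tree with a marked directed path on $i$ vertices is the same as a sequence of $i$ rooted trees. Hence the total $\nu_s$-mass of such unordered pairs of legs is $(s^i/b)(b^2/2)=bs^i/2$. The ordinary edges supply the term $i=0$. Summing over $i$ and removing the cherries, we get
\[
\Gamma_{\nu^\circ}=\Bigl(\frac{b\lambda^2}{1-s\lambda^2}-2\kappa(s)\lambda^4\Bigr)\frac\chi2+O(\chi^{3/2}).
\]
At $s=s_0$ the fraction is at most $1$, because $b+s_0=\dc\le\lambda^{-2}$. So for small $\delta$ the bracket is less than $1$, and $\nu^\circ$ is $\eta$-stable for some $\eta>0$.

By Lemma~\ref{Lem_deriv} and (\ref{eqquiet}), $nrJ_\ch(\nu^\circ)\le K(\nu^\circ+r\ch)=o(n)$. Hence $\E^*_{\nu^\circ}\bck\chi_H=o(1)$. As $\Gamma_{\nu^\circ}\le\|\nu^\circ\|\chi$, the second hypothesis follows from Markov's inequality.
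\end{proof}

\subsubsection{Completing the lower bound}
Let $\cA$ be the set of $H$ with $L(H)\ge1/8$ and $W(H)\le4C_3\delta^\alpha n$. We have $\pr^*_{\nu^\circ}(L<1/8)\le1/8$. So (\ref{eqW}) and Markov's inequality give $\pr^*_{\nu^\circ}(\cA)\ge1/2$. By Lemmas~\ref{Lem_smm} and~\ref{Lem_stable}, $\pr_{\nu^\circ}(\cA)=\Omega(1)$.

Add the cherries $A$ from the null model. For $H\in\cA$, (\ref{eqconc}) shows that w.h.p.
\[
\ln L(H+A)=\ln L(H)+\ln\bck{\psi_A}_H\ge-5C_3\delta^\alpha n .
\]
By (\ref{eqrep}) there is thus a typical value $N=N(n)$ such that, with probability $\Omega(1)$,
\[
\ln Z_\infty(\MM(N,b/n))\ge N\bigl(F_1(b+s,\infty)-C\delta^\alpha\bigr).
\]

Here $b+s=d+\delta^3$, where $d=\dc+\delta$. Given a large integer $n'$, choose $n$ with $n'\le N(n)\le n'+o(n')$ and delete the surplus vertices. This divides the number of colorings by at most $q^{o(n')}$. The underlying simple graph is then $\GG(n',(d+\delta^3+o(1))/n')$. Since deleting edges destroys no colorings, for a suitable constant $C_4$ we get
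\begin{equation}\label{eqpos}
\liminf_{n\to\infty}\pr\bigl[Z_\infty(\GG(n,(d+\delta^3/2)/n))\ge a^n\bigr]>0,\qquad a=\exp(F_1(d,\infty)-C_4\delta^\alpha).
\end{equation}

Finally we use the sharp threshold theorem of Achlioptas and Coja-Oghlan~\cite{ACO}, also quoted in \cite[Section 4.3]{CKPZ}. For $q\ge3$ and fixed $0<a<q$ it provides a sequence $(u_n)$ with the following property. For every $\eps>0$, the probability of $Z_\infty\ge a^n$ tends to $1$ at average degree $u_n-\eps$ and to $0$ at average degree $u_n+\eps$. By (\ref{eqpos}), $\liminf u_n\ge d+\delta^3/2$. Hence $Z_\infty(\GG(n,d/n))\ge a^n$ w.h.p. This proves Theorem~\ref{Thm_col} and Corollary~\ref{Cor_col}.\qed

\end{document}
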